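# A Short Proof of Lu's Theorem on Variational Conditions under Constant Rank

Claude

*Autonomous unpublished manuscript*

Lu proved that a parametric variational condition with a $C^1$ mapping and $C^2$ constraints has a locally unique, continuous solution, selected from finitely many $C^1$ functions, at all nearby parameters for which the constraints remain locally feasible. The hypotheses are the constant rank constraint qualification (CRCQ) and the strong coherent orientation condition (SCOC) at a reference solution. We give a shorter proof under the same hypotheses. Carathéodory's theorem and a determinant expansion yield a Lipschitz estimate between nearby solutions. This one estimate supplies the localized Euclidean projector, uniqueness and continuity, and existence then follows from two classical theorems of Brouwer. The proof also shows that the solution is Lipschitz continuous, even if the set of feasible parameters is not convex. A separate last section recovers the continuous solution under the weaker orientation condition that Lu also considers.

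Key words: variational condition; constant rank constraint qualification; coherent orientation; normal map; Lipschitz continuity

MSC Subject Classification: Primary: 90C31; Secondary: 49J40, 90C33

---

## 1. Introduction

The constant rank constraint qualification (CRCQ) of Janin [5] permits sensitivity analysis of problems whose multipliers are not unique. For variational inequalities with convex constraints, a locally unique, piecewise smooth solution is known to exist under the CRCQ, the Mangasarian–Fromovitz constraint qualification (MFCQ) and the strong coherent orientation condition (SCOC); see [13, Theorem 4.2.16], [2, Theorem 5.4.12] and the underlying analysis in [15]. Related results under the MFCQ, the CRCQ and second-order positivity conditions appear in [14]. Lu [11, Theorem 4.1] showed that both convexity and the MFCQ can be dropped, if one considers only those parameters for which the constraints remain locally feasible.

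The proof in [11] is the only one we know in this generality. It takes from [12] a localized Euclidean projector and a Hölder estimate for it. It then matches faces of the normal cone with active index sets, proves continuity of the multiplier sets, and computes the B-derivative of the projector. Robinson's homeomorphism theorem [16], with a factorization from [15], determines the local indices of a normal map, and a degree count in the manner of Kojima [8] gives uniqueness. Our proof needs none of these steps. It compares two solutions directly.

The problem is to find $x$ such that

$$-f(x,u)\in N_{S(u)}(x), \tag{1}$$

where

$$S(u)=\{x\in\bar X \mid g_i(x,u)\le 0,\ i\in I,\quad g_i(x,u)=0,\ i\in J\}. \tag{2}$$

Here $\bar X\subset\mathbb R^n$ and $\bar U\subset\mathbb R^m$ are open, $I$ and $J$ are finite and disjoint, $f:\bar X\times\bar U\to\mathbb R^n$ is $C^1$, and each $g_i:\bar X\times\bar U\to\mathbb R$ is $C^2$. The normal cone $N_{S(u)}(x)$ is the polar of the tangent cone if $x\in S(u)$, and is empty otherwise. We fix a pair $(\bar x,\bar u)$ satisfying (1), and write $I(x,u)=\{i\in I\cup J\mid g_i(x,u)=0\}$.

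DEFINITION 1.1 *The CRCQ holds at $(\bar x,\bar u)$ if, for every $K\subset I(\bar x,\bar u)$, the rank of $\{\nabla_xg_i(x,u),\ i\in K\}$ does not depend on $(x,u)$ near $(\bar x,\bar u)$.*

The CRCQ at $(\bar x,\bar u)$ is assumed throughout. Our conclusions are local, so we may shrink $\bar X$ and $\bar U$ and discard the inactive constraints. We may thus suppose that $I(\bar x,\bar u)=I\cup J$ and that the ranks are constant on all of $\bar X\times\bar U$. We call an index set *independent* if the corresponding gradients are linearly independent, a property that does not depend on $(x,u)$. A *basis* of an index set is a maximal independent subset of it.

By Janin's theorem [5], a vector $w$ is normal to $S(u)$ at $x\in S(u)$ if and only if

$$w=\sum_i\lambda_i\nabla_xg_i(x,u)\quad\text{for some }\lambda\text{ with }\lambda_i\ge0\ (i\in I),\quad \operatorname{supp}\lambda\subset I(x,u). \tag{3}$$

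We call such a $\lambda$ a *multiplier* for $w$ at $(x,u)$. Formula (3), which is also the starting point of [11], is the only fact about the CRCQ that we quote. Beyond calculus and linear algebra, the proof of the main theorem uses Brouwer's fixed point theorem and invariance of domain, which says that a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image [10].

Section 2 bounds the distance between two solutions by a multiple of the distance between their parameters. Testing injectivity on limits of difference quotients and then invoking invariance of domain is the method of Kummer's inverse function theorem [9]. For Karush–Kuhn–Tucker systems with independent active gradients, this method and the associated determinant criteria are treated in [6, 7]. The determinant argument adapts the proof that a P-matrix reverses the sign of no nonzero vector [3]. Our contribution is to observe that the argument survives dependent gradients. The CRCQ lets us replace the difference quotients of the multipliers by bounded vectors with compatible signs, and dependent index sets contribute zero to the determinant.

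Section 3 obtains the localized projector by applying the same estimate to $f(x,u)=x-\bar x$. Section 4 proves Lu's theorem, as Theorem 4.1. The solution is shown to be Lipschitz continuous, a property that [11] obtains when the parameter domain is convex.

Sections 2–4 contain the whole proof of that theorem. Section 5 is a supplement. It is remarked in [11] that the SCOC may be imposed on a smaller family of index sets, and Theorem 5.1 proves that variant, again without B-derivatives or Robinson's theorem.

All norms are Euclidean, sums over $i$ run over $I\cup J$ unless otherwise indicated, and $\operatorname{supp}\lambda=\{i\mid\lambda_i\ne0\}$. We write $a_i=\nabla_xg_i(\bar x,\bar u)$ and let $A_K$ be the matrix with rows $a_i^T$, $i\in K$. Empty products and determinants equal $1$.

## 2. A Lipschitz estimate

The goal of this section is Proposition 2.1. We first state the SCOC. For $\lambda\in\mathbb R^{I\cup J}$, an $n\times n$ matrix $H$ and a set $K\subset I\cup J$, put

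$$H(\lambda)=\nabla_xf(\bar x,\bar u)+\sum_i\lambda_i\nabla_x^2g_i(\bar x,\bar u),\qquad 
\Delta(H,K)=\det\begin{bmatrix}H&A_K^T\\-A_K&0\end{bmatrix}. \tag{4}$$

If $K$ is dependent, then $\Delta(H,K)=0$. If $K$ is independent and the columns of $E$ are an orthonormal basis of $\ker A_K$, then

$$\Delta(H,K)=\det(A_KA_K^T)\,\det(E^THE). \tag{5}$$

To see this, choose orthonormal coordinates in which $A_K=[\,0\ \ R\,]$ with $R$ square, and expand along the last $|K|$ rows and columns.

Let $\mathcal B_1$ consist of the independent sets $K$ such that (i) some multiplier for $-f(\bar x,\bar u)$ at $(\bar x,\bar u)$ is supported in $K$, and (ii) $a_j\in\operatorname{span}\{a_i,\ i\in K\}$ for all $j\in J$. The multiplier in (i) is unique, and we denote it by $\bar\lambda^K$. Note that

$$K\in\mathcal B_1,\quad K'\supset K,\quad K'\text{ independent}\quad\Longrightarrow\quad K'\in\mathcal B_1,\quad\bar\lambda^{K'}=\bar\lambda^K. \tag{6}$$

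The following is [11, Definition 4.1] in our notation.

DEFINITION 2.1 *The SCOC holds at $(\bar x,\bar u)$ if the numbers $\Delta(H(\bar\lambda^K),K)$, $K\in\mathcal B_1$, are all positive or all negative.*

We need two elementary lemmas. The first is a standard use of Carathéodory's theorem under the CRCQ.

LEMMA 2.1 *There is a constant $c$ such that, for $(x,u)$ near $(\bar x,\bar u)$, every vector $w=\sum_i\lambda_i\nabla_xg_i(x,u)$ with $\lambda\in\mathbb R^{I\cup J}$ can be written as $w=\sum_i\mu_i\nabla_xg_i(x,u)$, where $\operatorname{supp}\mu$ is independent, $\mu_i\lambda_i>0$ for $i\in\operatorname{supp}\mu$, and $\|\mu\|\le c\|w\|$.*

PROOF. By Carathéodory's theorem, $w$ is a positive combination of a linearly independent subfamily of the vectors $\lambda_i\nabla_xg_i(x,u)$. This gives $\mu$. For each of the finitely many nonempty independent sets, the gradients are linearly independent at $(\bar x,\bar u)$, so their least singular value is bounded away from zero nearby. This gives $c$. $\square$

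LEMMA 2.2 *For disjoint index sets $K$ and $R$ and real numbers $\tau_i$, $i\in R$,*

$$\Delta\Big(H+\sum_{i\in R}\tau_ia_ia_i^T,\ K\Big)=\sum_{Q\subset R}\Big(\prod_{i\in Q}\tau_i\Big)\Delta(H,K\cup Q). \tag{7}$$

PROOF. For a square matrix $W$ and a vector $b$,

$$\det(W+\tau bb^T)=\det W+\tau\, b^T(\operatorname{adj}W)b=\det W+\tau\det\begin{bmatrix}W&b\\-b^T&0\end{bmatrix}.$$

Taking for $W$ the bordered matrix in (4), with $b=(a_i,0)$, gives (7) for $R=\{i\}$. The general case follows by induction on $|R|$. $\square$

Let $\Sigma=\{(x,u,y)\mid y-f(x,u)\in N_{S(u)}(x)\}$.

PROPOSITION 2.1 *Under the CRCQ and the SCOC there is a constant $\kappa$ such that*

$$\|x-x'\|\le\kappa\big(\|u-u'\|+\|y-y'\|\big)$$

*for all $(x,u,y)$ and $(x',u',y')$ in $\Sigma$ sufficiently close to $(\bar x,\bar u,0)$.*

PROOF. Suppose not. Then $\Sigma$ contains sequences $(x_k,u_k,y_k)$ and $(x_k',u_k',y_k')$, both converging to $(\bar x,\bar u,0)$, with

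$$t_k:=\|x_k-x_k'\|>0,\qquad \|u_k-u_k'\|+\|y_k-y_k'\|=o(t_k).$$

By Lemma 2.1, the normal vectors $y_k-f(x_k,u_k)$ and $y_k'-f(x_k',u_k')$ have bounded multipliers $\lambda^k$ and $\eta^k$ with independent supports. Along a subsequence, $\lambda^k\to\lambda$, $\eta^k\to\eta$ and $(x_k-x_k')/t_k\to d\ne0$. Both $\lambda$ and $\eta$ are multipliers for $-f(\bar x,\bar u)$ at $(\bar x,\bar u)$, and $\operatorname{supp}\lambda$ is independent. For every $C^1$ function $h$,

$$\delta_kh:=\frac{h(x_k,u_k)-h(x_k',u_k')}{t_k}\ \longrightarrow\ \nabla_xh(\bar x,\bar u)\,d.$$

Feasibility and complementarity give

$$\lambda_i^k\,\delta_kg_i\ \ge\ 0\ \ge\ \eta_i^k\,\delta_kg_i\qquad\text{for all } i. \tag{8}$$

In the limit, $\lambda_i\langle a_i,d\rangle\ge0\ge\eta_i\langle a_i,d\rangle$. Summed over $i$, the two outer expressions both give $-\langle f(\bar x,\bar u),d\rangle$, so all these terms vanish. Also $\delta_kg_i=0$ for $i\in J$. Hence

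$$J\cup\operatorname{supp}\lambda\ \subset\ L:=\{i\mid\langle a_i,d\rangle=0\}.$$

Extend $\operatorname{supp}\lambda$ to a basis $K$ of $L$. Then $K\in\mathcal B_1$ and $\bar\lambda^K=\lambda$.

Subtracting the two multiplier equations, we get

$$\sum_i\frac{\lambda_i^k-\eta_i^k}{t_k}\,\nabla_xg_i(x_k',u_k')
=\frac{y_k-y_k'}{t_k}-\delta_kf-\sum_i\lambda_i^k\,\delta_k(\nabla_xg_i)\ \longrightarrow\ -H(\lambda)d.$$

Use Lemma 2.1 to replace the coefficients on the left by bounded coefficients $\mu_i^k$. Each is zero or has the sign of $\lambda_i^k-\eta_i^k$, so $\mu_i^k\,\delta_kg_i\ge0$ by (8). A cluster point $\mu$ of $\{\mu^k\}$ therefore satisfies

$$H(\lambda)d+\sum_i\mu_ia_i=0,\qquad \mu_i\langle a_i,d\rangle\ge0\quad\text{for all }i. \tag{9}$$

For $i\notin L$ put $\tau_i=\mu_i/\langle a_i,d\rangle\ge0$, and let $\tilde H=H(\lambda)+\sum_{i\notin L}\tau_ia_ia_i^T$. By (9), $\tilde Hd=-\sum_{i\in L}\mu_ia_i$ lies in the range of $A_K^T$. Since $A_Kd=0$ and $d\neq0$, it follows that $\Delta(\tilde H,K)=0$.

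Now expand $\Delta(\tilde H,K)$ by (7). The terms with $K\cup Q$ dependent vanish. By (6) and the SCOC, the remaining determinants $\Delta(H(\lambda),K\cup Q)$ have one nonzero sign. Their coefficients are nonnegative, and the coefficient for $Q=\emptyset$ is $1$. Thus $\Delta(\tilde H,K)\ne0$, a contradiction. $\square$

## 3. The localized projector

Lu's theorem is stated in terms of a localized projector and its smooth pieces, which we now construct. This section does not assume the SCOC for $f$. A version of the next proposition with a Hölder estimate in $u$ is quoted from [12] in [11, Lemma 3.1]. For Lipschitz continuity of projections onto moving polyhedra, see [1].

PROPOSITION 3.1 *Under the CRCQ there are open neighborhoods $X_0$ and $Z_0$ of $\bar x$ and $U_0$ of $\bar u$ with the following property. Let $U_0'=\{u\in U_0\mid S(u)\cap X_0\neq\emptyset\}$. For $(u,z)\in U_0'\times Z_0$, the set $S(u)$ has a unique point $\pi(u,z)$ nearest to $z$, and*

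$$x=\pi(u,z)\quad\Longleftrightarrow\quad x\in X_0\ \text{ and }\ z-x\in N_{S(u)}(x). \tag{10}$$

*The function $\pi$ is Lipschitz continuous on $U_0'\times Z_0$.*

PROOF. For the mapping $(x,u)\mapsto x-\bar x$ in place of $f$, every $\bar\lambda^K$ is zero and $H(0)=I_n$, so the SCOC holds by (5). Apply Proposition 2.1 to this mapping, with $y=z-\bar x$. For some small $r>0$, the closed ball of radius $3r$ about $\bar x$ lies in $\bar X$, and

$$\|x-x'\|\le\kappa\big(\|u-u'\|+\|z-z'\|\big) \tag{11}$$

holds for any two triples $(x,u,z)$ and $(x',u',z')$ in the set defined by

$$z-x\in N_{S(u)}(x),\qquad\|x-\bar x\|\le3r,\qquad\|u-\bar u\|<r,\qquad\|z-\bar x\|<r.$$

Let $X_0$ be the open ball of radius $r$ about $\bar x$. Let $U_0$ and $Z_0$ be the open balls of radius $r/(2\kappa+1)$ about $\bar u$ and $\bar x$.

If $(u,z)\in U_0'\times Z_0$, the distance from $z$ to $S(u)$ is less than $2r$. Hence nearest points exist, and each nearest point $x$ satisfies $\|x-\bar x\|<3r$ and $z-x\in N_{S(u)}(x)$. Comparison with $(\bar x,\bar u,\bar x)$ in (11) shows that $x\in X_0$. Uniqueness, (10) and Lipschitz continuity now follow from (11). $\square$

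Put $\hat z=\bar x-f(\bar x,\bar u)$ and $P_K=I_n+\sum_i\bar\lambda_i^K\nabla_x^2g_i(\bar x,\bar u)$. We adopt the following normalization, which is contained in conditions A3 and A4 of [11].

**(N)** The point $\hat z$ lies in $Z_0$, and $P_K$ is positive definite for each $K\in\mathcal B_1$.

It can always be arranged by multiplying $f$ by a small positive number. That operation changes neither the solutions of (1) nor, by (5), the signs in the SCOC. By (10), $\pi(\bar u,\hat z)=\bar x$.

For $K\in\mathcal B_1$ consider the equations

$$x+\sum_{i\in K}\lambda_i\nabla_xg_i(x,u)=z,\qquad g_i(x,u)=0\ \ (i\in K),\qquad\lambda_i=0\ \ (i\notin K). \tag{12}$$

At $(u,z)=(\bar u,\hat z)$ they have the solution $(\bar x,\bar\lambda^K)$. Their Jacobian in $(x,\lambda)$ is nonsingular there, because $\Delta(P_K,K)>0$ by (5). The implicit function theorem gives a locally unique $C^1$ solution $(x^K(u,z),\lambda^K(u,z))$ for $(u,z)$ near $(\bar u,\hat z)$.

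Let $M(u,z)$ be the set of multipliers for $z-\pi(u,z)$ at $(\pi(u,z),u)$.

LEMMA 3.1 *Assume the CRCQ and (N). For each $(u,z)\in U_0'\times Z_0$ sufficiently close to $(\bar u,\hat z)$, some basis $K$ of $I(\pi(u,z),u)$ belongs to $\mathcal B_1$ and satisfies $\pi(u,z)=x^K(u,z)$ and $\lambda^K(u,z)\in M(u,z)$.*

PROOF. Suppose this fails along a sequence $(u_k,z_k)\to(\bar u,\hat z)$, and let $x_k=\pi(u_k,z_k)$. Lemma 2.1 gives bounded $\mu^k\in M(u_k,z_k)$ with independent supports. Extend each support to a basis of $I(x_k,u_k)$. Along a subsequence this basis is a fixed set $K$, and $\mu^k$ converges to a multiplier for $-f(\bar x,\bar u)$ supported in $K$. Since $J\subset I(x_k,u_k)$, we have $K\in\mathcal B_1$. Thus $(x_k,\mu^k)$ solves (12) at $(u_k,z_k)$ and tends to $(\bar x,\bar\lambda^K)$. For large $k$ it equals $(x^K(u_k,z_k),\lambda^K(u_k,z_k))$, a contradiction. $\square$

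## 4. Solutions of the variational condition

Define the localized normal map on $U_0'\times Z_0$, and its smooth pieces near $(\bar u,\hat z)$, by

$$F(u,z)=f(\pi(u,z),u)+z-\pi(u,z),\qquad F^K(u,z)=f(x^K(u,z),u)+z-x^K(u,z)\quad(K\in\mathcal B_1).$$

All of them vanish at $(\bar u,\hat z)$. As in [11], a block multiplication gives

$$\det\nabla_zF^K(\bar u,\hat z)=\Delta(H(\bar\lambda^K),K)\,/\,\Delta(P_K,K). \tag{13}$$

Indeed, let $\Lambda$ and $W$ be the bordered matrices whose determinants are the numerator and the denominator. Differentiating (12) shows that $\nabla_zx^K(\bar u,\hat z)$ is the upper left block of $W^{-1}$. Hence $\Lambda W^{-1}$ is block triangular, and its diagonal blocks are $I_n+(\nabla_xf-I_n)\nabla_zx^K=\nabla_zF^K$ and an identity matrix.

Whenever the numerator in (13) is nonzero, the equation $F^K(u,z)=0$ has a unique solution $z^K(u)$ near $\hat z$ for $u$ near $\bar u$, and $z^K$ is $C^1$.

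The following is [11, Theorem 4.1], with Lipschitz continuity in place of continuity.

THEOREM 4.1 *Assume that the CRCQ and the SCOC hold at $(\bar x,\bar u)$. Take $X_0$, $U_0$, $Z_0$ and $\pi$ from Proposition 3.1, and let $f$ be normalized by (N). There are arbitrarily small neighborhoods $U_2$ of $\bar u$, $Z_2$ of $\hat z$ and $X_2$ of $\bar x$, and Lipschitz continuous functions $z:U_2'\to Z_2$ and $x:U_2'\to X_2$ on the set $U_2'=\{u\in U_2\mid S(u)\cap X_0\ne\emptyset\}$, with these properties for every $u\in U_2'$.*

(a) *The only zero of $F(u,\cdot)$ in $Z_2$ is $z(u)$, and the only solution of (1) in $X_2$ is $x(u)$.*

(b) *One has $z(u)=x(u)-f(x(u),u)$ and $x(u)=\pi(u,z(u))$.*

(c) *For some $K\in\mathcal B_1$, one has $z(u)=z^K(u)$, $x(u)=x^K(u,z(u))$ and $\lambda^K(u,z(u))\in M(u,z(u))$.*

PROOF. If $y=F(u,z)$ and $x=\pi(u,z)$, then $(x,u,y)\in\Sigma$ and $z=x-f(x,u)+y$. Moreover $(x,y)\to(\bar x,0)$ as $(u,z)\to(\bar u,\hat z)$. Since $f$ is locally Lipschitz, Proposition 2.1 gives a small closed ball $Z_2$ about $\hat z$, a neighborhood $U_2$ of $\bar u$ and a constant $\kappa'$ such that

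$$\|z-z'\|\le\kappa'\big(\|u-u'\|+\|F(u,z)-F(u',z')\|\big) \tag{14}$$

for all $(u,z),(u',z')\in U_2'\times Z_2$.

In particular, $F(\bar u,\cdot)$ is injective on $Z_2$ and has a continuous inverse $G$ on its image. By invariance of domain, that image contains a closed ball $Y$ of positive radius about $0$. Shrink $U_2$ so that $F(\bar u,z)-F(u,z)\in Y$ on $U_2'\times Z_2$. For $u\in U_2'$, the continuous map

$$y\ \mapsto\ y-F(u,G(y))=F(\bar u,G(y))-F(u,G(y))$$

sends $Y$ into itself, so it has a fixed point $y$. Then $z(u):=G(y)$ is a zero of $F(u,\cdot)$. By (14), it is the only zero in $Z_2$ and is Lipschitz continuous in $u$.

Put $x(u)=\pi(u,z(u))$. The equation $F(u,z(u))=0$ gives (b), and (10) shows that $x(u)$ solves (1). Choose $X_2\subset X_0$ and shrink $U_2$ so that $x-f(x,u)\in Z_2$ on $X_2\times U_2$ and $x(u)\in X_2$ on $U_2'$. If $x'\in X_2$ solves (1), put $z'=x'-f(x',u)$. Then $\pi(u,z')=x'$ by (10), so $F(u,z')=0$. Hence $z'=z(u)$ and $x'=x(u)$, which proves (a). Finally, $z(u)\to\hat z$ as $u\to\bar u$. After shrinking $U_2$ once more, Lemma 3.1 applies at $(u,z(u))$. The set $K$ it provides satisfies $F^K(u,z(u))=0$, so $z(u)=z^K(u)$. This proves (c). $\square$

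The particular sets in Proposition 3.1 play no role here. The proof uses $\pi$ only near $(\bar u,\hat z)$, through its continuity and (10), and the Lipschitz continuity of $x(\cdot)$ also follows directly from Proposition 2.1. The theorem therefore holds for the localization chosen in [11] as well.

The set $U_2'$ need not be open or convex, as the constraints $u_1u_2\le x\le0$ show at the origin. The Lipschitz conclusions of [11, Corollaries 4.1 and 4.2], obtained there under the MFCQ and for affine constraints respectively, are special cases of Theorem 4.1.

## 5. A smaller family of index sets

Let $\mathcal B_2$ consist of those $K\in\mathcal B_1$ that are bases of $I(x,u)$ for some $(x,u)\in X_0\times U_0$ with $x\in S(u)$. Lu observes that $\mathcal B_2$ can take the place of $\mathcal B_1$ in the theorem. Property (6) may fail for $\mathcal B_2$, so Proposition 2.1 is not available for $f$. We keep Section 3 and count zeros by the Brouwer degree [10], as in [8, 11]. The next lemma takes the place of Robinson's theorem. It is a determinantal counterpart of a result of Ioffe [4, Theorem 5.6], whose proof uses a similar induction.

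For a face $G$ of a polyhedral convex cone, let $H_G$ be the compression of the matrix $H$ to $\operatorname{span}G$. That is, $H_G=E^THE$, where the columns of $E$ are an orthonormal basis of that subspace.

LEMMA 5.1 *Let $D$ be a polyhedral convex cone such that $\det H_G$ has one nonzero sign over all nonempty faces $G$ of $D$. If $d\in D$ and $\langle v,Hd\rangle\le0$ for all $v\in D$, then $d=0$.*

PROOF. We use induction on $\dim D$, the case of dimension zero being trivial. After compressing $H$, we may assume that $D$ spans the whole space. Then $H$ is invertible and the polar cone $D^\circ$ is pointed, so $C=H^{-1}(D^\circ\setminus\{0\})$ is convex.

Suppose $d\ne0$, so that $d\in C\cap D$. By the induction hypothesis $C$ meets no proper face of $D$, and therefore $C\subset\operatorname{int}D$. Since $D^\circ\ne\{0\}$, the cone $D$ has a facet $G$. Let $a$ be its outer unit normal. Then $H^{-1}a\in C$, so $\langle a,H^{-1}a\rangle<0$. But Cramer's rule gives $\langle a,H^{-1}a\rangle=\det H_G/\det H>0$, a contradiction. $\square$

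THEOREM 5.1 *Assume the CRCQ and (N), and suppose that the numbers $\Delta(H(\bar\lambda^K),K)$, $K\in\mathcal B_2$, have one nonzero sign $q$. Then the conclusions of Theorem 4.1 hold with "continuous" in place of "Lipschitz continuous", and with $K\in\mathcal B_2$ in (c).*

PROOF. We will use the constant rank theorem in the following form. For $L\subset I\cup J$, the set $\mathcal M_L=\{x\mid g_i(x,\bar u)=0,\ i\in L\}$ is a $C^1$ manifold near $\bar x$, with tangent space $\ker A_L$ at $\bar x$. Near $\bar x$ it coincides with $\mathcal M_K$ for every basis $K$ of $L$.

*Step 1: the degree bounds the number of zeros.* The sets supplied by Lemma 3.1 belong to $\mathcal B_2$. By that lemma and (13), we can choose a small closed ball $Z_2$ about $\hat z$ and a neighborhood $U_2$ of $\bar u$ so that, for each $u\in U_2'$:

- each $F^K(u,\cdot)$, $K\in\mathcal B_2$, maps a neighborhood of $Z_2$ diffeomorphically onto its image, with Jacobian sign $q$;
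- the closed sets $C_K=\{z\in Z_2\mid F(u,z)=F^K(u,z)\}$, $K\in\mathcal B_2$, cover $Z_2$.

Thus $F(u,\cdot)$ has finitely many zeros in $Z_2$. For $u=\bar u$ the only one is $\hat z$, because every $F^K$ vanishes at $(\bar u,\hat z)$. After shrinking $U_2$, the integer

$$\nu=q\deg(F(u,\cdot),\operatorname{int}Z_2,y)$$

is defined and constant for $u\in U_2'$ and $y$ near $0$.

Fix $u\in U_2'$. The set $\Gamma=\bigcup_{K\in\mathcal B_2}F^K(u,\operatorname{bdry}C_K)$ is nowhere dense. Each preimage of a value outside $\Gamma$ is interior to some $C_K$, and so contributes $q$ to the degree. Every nonempty open subset of $Z_2$ meets some $\operatorname{int}C_K$, and hence its image is not contained in $\Gamma$. Consequently, on a small ball $V$ isolating a zero, $F(u,\cdot)$ takes values outside $\Gamma$ arbitrarily close to $0$, and $q\deg(F(u,\cdot),V,0)\ge1$. By additivity, there are at most $\nu$ zeros. We will show that $\nu=1$.

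*Step 2: a value with only one preimage.* In Steps 2 and 3 we take $u=\bar u$ and omit it from the notation. The convex cone $N_S(\bar x)$ spans $\operatorname{span}\{a_i,\ i\in I\cup J\}$. Choose $p\in N_S(\bar x)$ outside the finitely many proper subspaces of this space that are spanned by subfamilies of the $a_i$. For small $t>0$, (10) gives $\pi(\hat z+tp)=\bar x$, and so $F(\hat z+tp)=tp$. We claim that $tp$ has no other preimage in $Z_2$ when $t>0$ is small.

Otherwise there are $t_k\downarrow0$ and $z_k\in Z_2$ with $F(z_k)=t_kp$ and $x_k:=\pi(z_k)\ne\bar x$. Since $\hat z$ is the only zero, $z_k\to\hat z$. Passing to a subsequence, we may assume that $I(x_k)$ is a fixed set $L$, that Lemma 3.1 supplies a fixed basis $K$ of $L$, and that $(x_k-\bar x)/\|x_k-\bar x\|\to d$. The unit vector $d$ lies in

$$D=\{v\mid\langle a_i,v\rangle=0\ (i\in L),\quad\langle a_i,v\rangle\le0\ (i\notin L)\}.$$

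Each $v\in D$ is orthogonal to the $a_i$, $i\in K$, and hence to $f(\bar x)$. The equation $F(z_k)=t_kp$ therefore gives

$$\Big\langle v,\ f(x_k)-f(\bar x)+\sum_{i\in K}\lambda_i^K(z_k)\big(\nabla g_i(x_k)-a_i\big)\Big\rangle=t_k\langle v,p\rangle\le0.$$

Dividing by $\|x_k-\bar x\|$ and passing to the limit, we obtain $\langle v,Hd\rangle\le0$ for all $v\in D$, where $H=H(\bar\lambda^K)$.

Let $G$ be a nonempty face of $D$, take $v$ in its relative interior, and put $L'=\{i\mid\langle a_i,v\rangle=0\}$. Then $L'\supset L$ and $\operatorname{span}G=\ker A_{L'}$. An arc in $\mathcal M_{L'}$ leaving $\bar x$ with velocity $v$ is feasible for small positive times, with active set exactly $L'$. Extend $K$ to a basis $K'$ of $L'$. By (6), $K'\in\mathcal B_2$ and $\bar\lambda^{K'}=\bar\lambda^K$, so $\det H_G$ has sign $q$ by (5). Lemma 5.1 now gives $d=0$. This contradiction proves the claim.

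*Step 3: the degree at that value.* If $K\in\mathcal B_2$ is a basis of $I\cup J$, then near $\bar x$ the equations (12) say that $x\in\mathcal M_{I\cup J}$ and that $z-x$ is normal to this manifold, with $\lambda$ determined continuously by $(x,z)$. By local uniqueness, all such $K$ give the same function $x^K$ near $\hat z$.

For any other $K\in\mathcal B_2$ and small $t>0$, we have $x^K(\hat z+tp)\ne\bar x=\pi(\hat z+tp)$. Otherwise (12) would put $tp-f(\bar x)$, and hence $p$, in $\operatorname{span}\{a_i,\ i\in K\}$. By Lemma 3.1 and continuity, $F$ therefore coincides near $\hat z+tp$ with a single $F^K$, $K\in\mathcal B_2$. Together with Step 2, this gives $\nu=1$.

For each $u\in U_2'$, the map $F(u,\cdot)$ thus has exactly one zero $z(u)$ in $Z_2$. Since $F$ is continuous and $Z_2$ is compact, $z(\cdot)$ is continuous. The last paragraph of the proof of Theorem 4.1 now yields (a), (b) and (c). $\square$
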